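# Learning Network Effects with Focally Sparse Structure at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $p$ nodes observed over $n$ periods, whose network differs from a recorded adjacency matrix by an unknown sparse deviation. Chernozhukov, Huang and Wang (2021) linearize a debiased GMM estimator at the rate $\sqrt n$ when the total number of deviations is a small power of $n$. We prove linearization and simultaneous inference theorems that allow a growing number of deviations at every node, so that their total may far exceed $n$. Common parameters are estimated faster than $\sqrt n$. In a spatial autoregression with latent links and $S_1$ mismeasured links, the network effect is estimated with error of order
$$\frac1{\sqrt{np}}+\frac1n+\frac{S_1}{p\sqrt{n\log(2+S_1^2/p)}} .$$
Matching lower bounds show that none of the three terms can be improved in general. In particular, with latent links alone the optimal rate is $\sqrt{n\min(n,p)}$, and it is attained by an asymptotically normal estimator.

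**Keywords:** GMM, network analysis, latent links, misspecification, minimax rate, time series.

## 1 Introduction

A recorded network is rarely the network through which shocks travel. Some links are never disclosed, and others are recorded with the wrong strength. Chernozhukov, Huang and Wang (2021), henceforth CHW, model the true network as a multiple of the recorded one plus a sparse deviation. Their main results, Theorems 3.2 and 3.3, linearize a debiased GMM estimator at the rate $\sqrt n$ and justify simultaneous confidence intervals.

The sparsity index in those results counts the deviations in the whole network. It must be $o(n)$, and the remainder bounds are useful only when it is a small power of $n$. When $p\ge n$, almost every node must therefore be recorded without error. Remark 2.4 of CHW proposes a further step aimed at the rate $\sqrt{np}$ for common parameters, but gives no theorem. The paper has since been revised and retitled; our comparisons refer to the May 2021 text.

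For independent data, Belloni et al. (2018) and Belloni, Hansen and Newey (2022) obtain $\sqrt n$ inference in sparse GMM. The latter allow sparsity up to about $\sqrt n$. Lewbel, Qu and Tang (2024) show that link errors can be ignored when their aggregate size is small. Li, de Paula and Wang (2026) allow dense errors by restricting the true network to be low rank plus sparse. Hoshino (2026) reweights the moments and studies a pseudo-true parameter. To our knowledge, the best attainable rate for the network effect under focal sparsity has not been determined.

Our contribution has three parts.

1. We extend the linearization and the simultaneous intervals for the links to networks with almost $\sqrt n$ deviations per node. The errors may be serially correlated, and no particular link need be known to be correct.
2. We linearize an estimator of the common parameters at a rate that improves with the size of the network.
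3. We prove that this rate is minimax, including its logarithmic factor, on a class of spatial autoregressions. On this class the rate $\sqrt{np}$ is impossible when $p/n\to\infty$, even if every recorded link is correct.

Several ingredients are borrowed. The correction for latent links is a second-order correction in the sense of Robins et al. (2008), implemented as a split-sample instrument (Angrist and Krueger, 1995). The third term of the rate is known in the Gaussian location model, where Kotekal and Gao (2024), following Cai and Jin (2010), attain it by dividing by the known characteristic function of the noise. Our noise is dependent and has an unknown law, so we use the complex products of McLeish (1974) instead. The lower bounds build on the confounding construction of Cai and Guo (2017) and on moment matching as in Cai and Low (2011). Javanmard and Montanari (2018) showed in Gaussian regression that a sparse inverse design permits less sparse coefficients.

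The gains have a price. We assume exact sparsity, polynomial dimension, and moments and dependence decay of high order. Pooling over nodes also requires weak cross-sectional dependence, which CHW do not impose.

For a matrix $\Gamma$, we write $|\Gamma|_1$ and $|\Gamma|_\infty$ for the largest absolute column and row sums, and $|\Gamma|_*$ for their maximum. The spectral, Frobenius and entrywise maximum norms are $|\Gamma|_2$, $|\Gamma|_F$ and $|\Gamma|_{\max}$. Recall that $|\Gamma|_2\le|\Gamma|_*$. The indicator vector of an index or set is $\mathbf 1_e$ or $\mathbf 1_T$, and $\|\cdot\|_r$ is the $L^r$ norm. The map $\mathcal H_x$ sets to zero all entries of absolute value at most $x$. Constants $c,C$ do not depend on $n$, and inequalities are for large $n$.

Section 2 gives the model and the estimator, and Section 3 the main results. Technical proofs are in the Appendix.

## 2 Model and Estimation

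### 2.1 Simple example

Let $A$ be a recorded $0/1$ adjacency matrix and consider
$$y_t=Hy_t+\gamma X_t+\varepsilon_t,\qquad H=\rho A+\Delta,\qquad y_t,X_t\in\mathbb R^p, \tag{1}$$
where $A$ and $\Delta$ have zero diagonals. A nonzero $\Delta_{jk}$ is a *latent link* if $A_{jk}=0$ and a *mismeasured link* if $A_{jk}=1$.

Intuitively, deviations of size $n^{-1/2}$ cannot be located. A mismeasured link of that size biases $\rho$ directly. Two latent links of that size, placed in series, imitate a recorded link of strength $1/n$. Neither bias need average out over nodes, and our estimator treats them separately.

### 2.2 General model

For $j=1,\dots,p$ and $t=1,\dots,n$, let
$$y_{j,t}=x_{j,t}^\top b_j^0+\varepsilon_{j,t},\qquad \mathsf E\,z_{j,t}\varepsilon_{j,t}=0,\qquad b^0=[b^0_j]_{j=1}^p=W\theta^0+\delta^0 . \tag{2}$$
Here $x_{j,t}\in\mathbb R^{K_j}$ is a subvector of a common vector $x_t$. Put $K=\sum_jK_j$ and $\bar K=\max_jK_j$, and let $q$ be the total number of moments. The matrix $W\in\mathbb R^{K\times L}$ is known, $L$ is fixed, and $\delta^0$ has support $T$ of size $S$.

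For $h\in\mathbb R^K$, let $[h]$ be the matrix with $([h]x_t)_j=x_{j,t}^\top h_j$. Define
$$\xi_t=[z_{j,t}\varepsilon_{j,t}]_{j=1}^p,\qquad G_t=\operatorname{diag}(z_{j,t}x_{j,t}^\top),\qquad G=\mathsf EG_t=\operatorname{diag}(G_j).$$
The stacked moment function is $g_t(b)=\xi_t+G_t(b^0-b)$.

**Example 1** (Spillovers and lags). For $y_t=(\rho A+\Delta)x_t+\varepsilon_t$, take one column with $[W]=A/|A|_F$ and $\theta^0=\rho|A|_F$. A $\sqrt n$ rate for $\theta^0$ is then a $\sqrt n|A|_F$ rate for $\rho$. The choice $x_t=y_{t-1}$ is allowed.

**Example 2** (Spatial network). In (1), let $x_{j,t}$ be $y_t$ with its $j$th entry replaced by $X_{j,t}$, and let $z_{j,t}=X_t$. The two columns of $W$ stack the rows of $A/|A|_F$ and of $I_p/\sqrt p$. Then $\theta^0=(\rho|A|_F,\gamma\sqrt p)^\top$.

### 2.3 Estimation

Fix $\beta\in(0,1/40]$ and put $\tau=n^{-1/2+2\beta}$. Choose a nonrandom $V\in\mathbb R^{K\times L}$ with $V^\top W=I_L$. In the examples, $V=W$. We write $v$ and $w$ for generic columns of $V$ and $W$.

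Split the sample into the following consecutive blocks, separated by gaps of $\lceil n^{1/4}\rceil$ observations:

- an initial block and $J=\lceil\log^2n\rceil$ preliminary blocks, each of length $m_0=\lceil n^{1-2\beta}\rceil$;
- block $0$, of length $n_0\in[m_0,n/2]$;
- blocks $1,\dots,B$, of length $m=\lceil\sqrt n\rceil$, as many as fit.

Put $\bar n=Bm=n-n_0-o(n)$. Block averages are written $\hat g,\hat\xi,\hat G$, and a bar denotes an average over blocks $1,\dots,B$.

**1. Preliminary estimation.** From the initial block, compute an approximate left inverse $M=\operatorname{diag}(M_j)$ of $G$ (see Lemma A.2). Start from $\theta^{(0)}=0$ and $\delta^{(0)}=0$, and put $\tau_l=2^{J-l}\tau$. On the $l$th preliminary block, compute $u=M\hat g(W\theta^{(l-1)}+\delta^{(l-1)})$ and set
$$\delta^{(l)}=\mathcal H_{\tau_l/2}(\delta^{(l-1)}+u),\qquad \theta^{(l)}=\theta^{(l-1)}+V^\top(\delta^{(l-1)}+u-\delta^{(l)}).$$
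This is a form of iterative hard thresholding (Blumensath and Davies, 2009). Call the last iterate $(\tilde\theta,\tilde\delta)$.

**2. Debiasing the links.** For $k=1,\dots,B$, put $u_k=M\hat g_k(W\tilde\theta+\tilde\delta)$. Set $\check\delta=\tilde\delta+\bar u$.

**3. Debiasing the common parameters.** For a frequency $\omega\ge0$, put $\nu=\omega\sqrt{\bar n}/B$. For each coordinate $e\le K$, define
$$\Pi_{e,k}=\prod_{l=1}^k(1+\mathrm i\nu u_{e,l}),\qquad \phi_{e,k}=\operatorname{Re}\Pi_{e,k-1},$$
where $\mathrm i^2=-1$ and $\Pi_{e,0}=1$. Let $\Phi_k=\operatorname{diag}(\phi_{e,k})$ and $\Psi=I-M\hat G_0$. The estimator $\check\theta$ solves the $L$ linear equations
$$\sum_{k=1}^BV^\top(\Phi_k+\Psi)M\hat g_k(W\theta+\tilde\delta)=0. \tag{3}$$

**REMARK 2.1** (Role of the two weights). Write $F=I-MG$. For independent blocks, $(I+\Psi)MG$ has conditional mean $I-F^2$, so $\Psi$ squares the error in the inverse. Also, $B^{-1}\sum_k\phi_{e,k}u_{e,k}=\operatorname{Im}\Pi_{e,B}/(\omega\sqrt{\bar n})$. The mean of this score depends only on $\mathsf Eu_{e,k}$ and behaves like a sine function of it. This caps the bias from a mismeasured link, whatever the law of the noise.

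## 3 Main results

Let the data be a time-invariant function of i.i.d. innovations $(\zeta_t,\zeta_{t-1},\dots)$. For a scalar process $U_t\in L^r$ of this form, let $U_t^*$ be its value when $\zeta_0$ is replaced by an independent copy. As in CHW, and following Wu (2005), set
$$\|U_\cdot\|_{r,\varsigma}=\sup_{l\ge0}(l+1)^\varsigma\sum_{t\ge l}\|U_t-U_t^*\|_r .$$

**(A1)** (Dependence) For a constant $\bar c$, $K+q+|\theta^0|_\infty+|\delta^0|_\infty\le n^{\bar c}$. For some $r,\varsigma$ that are large enough in terms of $\beta$ and $\bar c$, and for all $a,h$,
$$\|a^\top\xi_\cdot\|_{r,\varsigma}\le C|a|_2,\qquad \|a^\top G_\cdot h\|_{r,\varsigma}\le C|a|_2\,|[h]|_2 .$$

**(A2)** (Approximate inverse) With probability tending to one, $|M|_2\le C$ and $|F|_*\le\eta$, for a nonrandom $\eta\le n^{-10\beta}$.

**(A3)** (Recorded network) For some $N\ge n^{20\beta}$, every column of $V$ and of $W$ has $\ell_\infty$ norm at most $CN^{-1/2}$ and $\ell_1$ norm at most $CN^{1/2}$.

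**(A4)** (Focal sparsity) At most $S_1\le Nn^{-10\beta}$ elements of $T$ index nonzero rows of $V$. With
$$\kappa=\frac{S_1}{\sqrt N},\qquad \ell=\frac{S\wedge N}{\sqrt N},\qquad \bar\kappa=1+\kappa+\eta\ell,\qquad \Lambda=1+\sqrt{\bar K/n_0},$$
we have $|[\mathbf 1_T]|_2+(\bar\kappa+\Lambda)\max_w|[w]|_2\le n^{1/2-10\beta}$.

We use the following consequences repeatedly. The columns of $V$ and $W$ have bounded $\ell_2$ norms, $N\le CK$, and $\bar\kappa/\sqrt N\le3n^{-10\beta}$. For $h$ supported on $T$ and any matrix $\Gamma$,
$$\sum_{e\in T}|v_e|\le C\kappa,\qquad \sum_e|v_e(\Gamma h)_e|\le C\ell\,|\Gamma|_*|h|_\infty. \tag{4}$$

**REMARK 3.1** (Discussion of the assumptions). Suppose that $(x_t,z_t,\varepsilon_t)$ is a linear process, with each $z_{j,t}$ a subvector of $z_t$. Let its coefficients decay geometrically in spectral norm, and let its innovations have independent centred entries with bounded moments of order $2r$. Then $a^\top\xi_t$ and $a^\top G_th$ are quadratic forms in this process, with Frobenius norms at most $|a|_2$ and $|a|_2|[h]|_2$. By Whittle (1960), the $L^r$ norm of a centred quadratic form in the innovations is at most $C$ times its Frobenius norm. Applying this to $U_t-U_t^*$ gives the dependence bounds in (A1).

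Condition (A2) plays the role of the matrix estimation bounds in the appendix of CHW.

In Example 1, $N$ is the number of recorded links and $S_1$ bounds the number of mismeasured ones. The norm $|[\mathbf 1_T]|_2$ is at most the largest degree of $\Delta$, and also at most $\sqrt S$. If $A$ is $d$-regular, the second summand in (A4) is $O(1+(S\vee S_1)/p+\sqrt{d/n_0})$. Dense recorded networks are therefore covered.

### 3.1 Consistency of the preliminary estimator

**THEOREM 3.1.** Under (A1)–(A4), with probability tending to one,
$$\operatorname{supp}\tilde\delta\subseteq T,\qquad |\tilde\delta-\delta^0|_\infty\le\tau,\qquad |\tilde\theta-\theta^0|_\infty\le C_1\bar\kappa\tau .$$

*Proof.* Work on the event in (A2). We show by induction that iterate $l$ has these properties with $\tau_l$ in place of $\tau$. This holds for $l=0$, because $\tau_0$ exceeds every power of $n$.

Suppose it holds for $l-1$. Put $h=\delta^0-\delta^{(l-1)}$, $a=\theta^0-\theta^{(l-1)}$ and $f=h+Wa$. By (A4), $|[f]|_2\le Cn^{1/2-10\beta}\tau_l$. Let $\Xi=M\{\hat\xi+(\hat G-G)f\}$. Replace the current block by its copy from Lemma A.1, and apply Markov's inequality conditionally on the past. Outside an event of probability $O(1/n)$,
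$$|\Xi|_\infty+|V^\top\Xi|_\infty\le n^{\beta/2}m_0^{-1/2}(1+|[f]|_2)=o(\tau_l).$$

Now $\delta^{(l-1)}+u=\delta^0+Wa-Ff+\Xi$, and the last three terms are $o(\tau_l)$ in $\ell_\infty$. Thresholding at $\tau_l/2$ gives the first two properties. Next,
$$\theta^{(l)}-\theta^0=V^\top(\delta^0-\delta^{(l)})-V^\top Fh-V^\top FWa+V^\top\Xi .$$
By (4), the first two terms together are at most $C_2(\kappa+\eta\ell)\tau_l$, where $C_2$ does not depend on $C_1$. The last two are $o(\bar\kappa\tau_l)$. Taking $C_1=C_2+1$ closes the induction. The failure probabilities sum to $O(J/n)$. ∎

### 3.2 Inference on the debiased estimators

#### 3.2.1 Linearization

Take $\omega^2=c_0\log(1+\kappa)$, where $c_0>0$ is small enough in terms of the constants in the assumptions. When $\kappa=0$, read $\kappa/\omega$ and $\kappa/\sqrt{\log(1+\kappa)}$ as zero.

**THEOREM 3.2** (Linearization). Under (A1)–(A4),
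$$\sqrt{\bar n}\,\big|\check\delta-\delta^0-M\bar\xi\big|_\infty=O_P(n^{-7\beta}), \tag{5}$$
$$\sqrt{\bar n}(\check\theta-\theta^0)=\sqrt{\bar n}\,V^\top(I+\Psi)M\bar\xi+O_P(\varrho_n). \tag{6}$$
The leading term in (6) is $O_P(\Lambda)$, and
$$\varrho_n=\frac{\kappa}{\sqrt{\log(1+\kappa)}}+n^{5\beta}\eta\Big(\eta\ell+\sqrt{S/n}\Big)+n^{-\beta}\Lambda .$$
If $\Psi$ is replaced by zero in (3), the same statements hold with $\Lambda=1$ and with $n^{5\beta}\eta\ell$ as the middle term of $\varrho_n$.

*Proof.* Condition on the innovations up to the end of the last preliminary block, on the events of (A2) and Theorem 3.1. Appendix A.3 shows that blocks $0,\dots,B$ may then be treated as independent. Put
$$h=\delta^0-\tilde\delta,\qquad f=h+W(\theta^0-\tilde\theta),\qquad \mu=\mathsf Eu_k=MGf .$$
Theorem 3.1, (A4) and $\ell\le\sqrt N$ give
$$|[h]|_2+|[f]|_2\le Cn^{-8\beta},\qquad \chi:=\sqrt n\,|\mu-h|_\infty\le Cn^{2\beta}\Big(\eta+\frac{1+\kappa}{\sqrt N}\Big)\le Cn^{-8\beta}. \tag{7}$$

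We have $\check\delta-\delta^0-M\bar\xi=(\mu-h)+M(\bar G-G)f$. By Lemma A.1 and independence, each coordinate of the last term has $L^r$ norm at most $Cn^{-8\beta}/\sqrt{\bar n}$. Since $K^{1/r}\le n^\beta$, this proves (5).

Equation (3) can be written as
$$\hat{\mathcal J}(\check\theta-\theta^0)=\frac1B\sum_kV^\top(\Phi_k+\Psi)M(\hat\xi_k+\hat G_kh),\qquad \hat{\mathcal J}=\frac1B\sum_kV^\top(\Phi_k+\Psi)M\hat G_kW. \tag{8}$$
By Lemma A.4, $\sqrt{\bar n}$ times the right side of the first equation equals the leading term of (6) plus $O_P(\varrho_n)$. The same lemma shows that this term is $O_P(\Lambda)$ and that $\hat{\mathcal J}=I+O_P(n^{-7\beta})$. This proves (6). ∎

#### 3.2.2 Simultaneous inference

Let $\Omega=m\operatorname{Var}(\hat\xi_1)$ and $\hat\Sigma=mB^{-1}\sum_k(u_k-\bar u)(u_k-\bar u)^\top$. Define
$$\sigma_e^2=(M\Omega M^\top)_{ee},\qquad \sigma_v^2=v^\top(I+\Psi)M\Omega M^\top(I+\Psi)^\top v .$$
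Define $\hat\sigma_e$ and $\hat\sigma_v$ by putting $\hat\Sigma$ in place of $M\Omega M^\top$. For a nonempty $\mathcal S\subseteq\{1,\dots,K\}$, let $c_\alpha$ be the conditional $(1-\alpha)$ quantile of $\max_{e\in\mathcal S}|Z_e|/\hat\sigma_e$, where $Z\sim N(0,\hat\Sigma)$. This is the block multiplier bootstrap.

**THEOREM 3.3.** Assume (A1)–(A4).

(i) If $\min_{e\in\mathcal S}\sigma_e\ge c$ with probability tending to one, then
$$\mathsf P\big(|\check\delta_e-\delta_e^0|\le c_\alpha\hat\sigma_e/\sqrt{\bar n}\ \text{ for all }e\in\mathcal S\big)\to1-\alpha .$$

(ii) Let $v$ be column $l$ of $V$. If $\Lambda/\sigma_v=O_P(1)$ and $\varrho_n=o(\Lambda)$, then $\sqrt{\bar n}(\check\theta_l-\theta_l^0)/\hat\sigma_v\Rightarrow N(0,1)$.

*Proof.* We condition as in the previous proof.

(i) The vectors $Y_k=\sqrt mM\hat\xi_k$ are i.i.d., and their coordinates have bounded $r$th moments. Hence $\||Y_1|_\infty\|_4\le CK^{1/r}$, and fact (G1) of Appendix A.1 applies after standardization.

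Next, $\sqrt m(u_k-\mu)-Y_k=\sqrt mM(\hat G_k-G)f$. By (7) and a union bound, this is $O_P(n^{-7\beta})$ uniformly over blocks and coordinates. The sample covariance of the $Y_k$ has entrywise error $O_P(K^{4/r}B^{-1/2})$. Therefore $|\hat\Sigma-M\Omega M^\top|_{\max}=O_P(n^{-\beta})$.

By (G2), the bootstrap law is consistent for the law of the Gaussian maximum in (G1). By (G3), the remainder in (5) and the error in $\hat\sigma_e$ do not affect the limit.

(ii) Condition also on block $0$, and put $a=M^\top(I+\Psi)^\top v$. By (A.1), $|a|_2=O_P(\Lambda)=O_P(\sigma_v)$. The i.i.d. variables $\sqrt m\,a^\top\hat\xi_k/\sigma_v$ have unit variance and $O_P(1)$ fourth moments. Lyapunov's theorem applies, and their sample variance tends to one.

The terms $\sqrt m\,a^\top(\hat G_k-G)f$ have standard deviation $o_P(\sigma_v)$, so $\hat\sigma_v/\sigma_v\to1$ in probability. Now use (6). ∎

**REMARK 3.2** (No common parameter). With $L=0$, model (2) is the system (7) of CHW in their transformed covariates. Since $M$ is block diagonal, the proofs of Theorem 3.1, (5) and Theorem 3.3(i) then use (A1) only within each equation. They use (A4) only to bound $|h_j|_2$. These results thus hold under arbitrary dependence across equations, with up to $n^{1-20\beta}$ nonzero coefficients *in each equation*.

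### 3.3 The optimal rate in the spatial network

Fix an integer $d$. Let $A$ have at most $d$ links in each row and column, and let $|A|_F^2\asymp p$. Let $\mathcal P$ be the set of laws (1) such that:

- $X_t\sim N(0,I_p)$ and $\varepsilon_t\sim N(0,\Sigma)$ are independent of each other and over time;
- $\gamma$ and the eigenvalues of the unknown $\Sigma$ lie in $[1/2,2]$, and $|H|_*\le1/2$;
- $\Delta$ has at most $D$ nonzero entries in each row and column, and at most $S_1$ on the support of $A$.

Define
$$\mathcal R_n=\frac1{\sqrt{np}}+\frac1n+\frac{S_1}{p\sqrt{n\log(2+S_1^2/p)}} .$$

**THEOREM 3.4.** Let $n^{20\beta}\le p\le n^{O(1)}$, $2d+1\le D\le n^{1/4-5\beta}$ and $S_1\le pn^{-10\beta}$. Take $n_0=\lfloor n/2\rfloor$, take $M$ from Lemma A.2(ii), and put $\check\rho=\check\theta_1/|A|_F$.

(i) Uniformly over $\mathcal P$, $\check\rho-\rho=O_P(\mathcal R_n)$ and the conclusion of Theorem 3.3(i) holds. If the third term of $\mathcal R_n$ is negligible relative to the sum of the first two, the conclusion of Theorem 3.3(ii) also holds.

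(ii) Suppose that at least half of the nodes have no recorded link. If $S_1>0$, suppose also that no node has both an incoming and an outgoing recorded link. Then, for some $c>0$ and all large $n$,
$$\inf_{\hat\rho}\ \sup_{\mathsf P\in\mathcal P}\mathsf P\big(|\hat\rho-\rho|\ge c\,\mathcal R_n\big)\ge1/4 .$$

*Proof.* Part (ii) is proved in Appendix A.4. For (i), consider any sequence of laws in $\mathcal P$, with $V=W$ and $N=p$. Some recorded link is correct, so $|\rho|\le1/2$. Condition (A1) follows from Remark 3.1, and (A3) is immediate.

The matrix $G_j^\top$ is $\gamma(I-H)^{-1}$ with row $j$ replaced by $\mathbf 1_j^\top$. Let $U_j$ be the identity with row $j$ replaced by $H_{j\cdot}+\gamma\mathbf 1_j^\top$. Then $U_jG_j^\top=\gamma(I-H)^{-1}$, so
$$(G_j^\top)^{-1}=\gamma^{-1}(I-H)U_j .$$
This matrix has $O(D)$ nonzero entries per row and column. Both it and $G_j$ are bounded in $|\cdot|_*$. Lemma A.2 gives (A2) with $\eta=CD\tau$. Condition (A4) holds because $|[\mathbf 1_T]|_2\le D$ and $|[w]|_2\le Cp^{-1/2}$.

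Here $\Lambda\asymp1+\sqrt{p/n}$, $\ell\le\sqrt p$ and $S\le pD$. The middle term of $\varrho_n$ is therefore at most
$$Cn^{9\beta}D^2n^{-1/2}\sqrt{p/n}\le Cn^{-\beta}\Lambda .$$
The first term is of order $\sqrt\kappa$ for $\kappa\le1$, and of order $\kappa/\sqrt{\log(2+\kappa^2)}$ for $\kappa>1$. Dividing (6) by $\sqrt{\bar n}|A|_F$ gives the rate. Under the additional condition in (i), $\varrho_n=o(\Lambda)$.

It remains to bound the variances below. We have $\Omega=\Sigma\otimes I\succeq I/2$, and $|M^\top a|_2\ge|G^\top M^\top a|_2/|G|_2\ge c|a|_2$ for all $a$. Hence $\sigma_e\ge c$ and $\sigma_v\ge c|(I+\Psi)^\top v|_2$. The last norm is at least $v^\top(I+\Psi)v=1+o_P(1)$.

Moreover, entry $(j,k)$ of $(I+\Psi)^\top v$ is a constant minus the block-$0$ average of $(v_j^\top M_jX_t)(x_{j,t})_k$. The two factors are jointly Gaussian, with variances of order $|v_j|_2^2$ and $1$. If $v_j\ne0$, the Berry–Esseen theorem shows that the entry is smaller than $x|v_j|_2/\sqrt{n_0}$ in absolute value with probability at most $Cx+o(1)$.

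Apply Markov's inequality to the number of such entries, weighted by $|v_j|_2^2$. With probability at least $1-Cx-o(1)$, we get $|(I+\Psi)^\top v|_2^2\ge x^2p/(2n_0)$. Thus $\Lambda/\sigma_v=O_P(1)$. ∎

**REMARK 3.3** (Discussion of the rate). With $S_1=0$, almost $n^{1/4}$ latent links per node give the same rate as a bounded number, namely $\sqrt{n\min(n,p)}$. On the networks in (ii), the rate $\sqrt{np}$ is attainable if and only if $p=O(n)$ and $S_1=O(\sqrt p)$. The upper bound holds for every $A$ considered in this subsection. We prove the lower bound only for the networks in (ii).

## Appendix

### A.1 Some Useful Lemmas

We use three results on centred vectors in $\mathbb R^{K'}$ with unit variances. They follow, in order, from Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017) and Theorems 2 and 3 of their 2015 paper.

**(G1)** Let $Y_1,\dots,Y_B$ be i.i.d. with bounded coordinatewise fourth moments. Suppose $\||Y_1|_\infty\|_4\le B^{1/8}$ and $\log K'=O(\log B)$. Then the Kolmogorov distance between $|B^{-1/2}\sum_kY_k|_\infty$ and its Gaussian analogue tends to zero.

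**(G2)** If the covariances of two Gaussian vectors differ entrywise by at most $x\le1/2$, their $\ell_\infty$ norms are within Kolmogorov distance $Cx^{1/3}\log^{2/3}(2K'/x)$.

**(G3)** The $\ell_\infty$ norm of a Gaussian vector falls in any given interval of length $x$ with probability at most $Cx\sqrt{\log(2K')}$.

**LEMMA A.1.** Assume (A1).

(i) On a block of length $m'$,
$$\|a^\top\hat\xi\|_r\le C|a|_2/\sqrt{m'},\qquad \|a^\top(\hat G-G)h\|_r\le C|a|_2|[h]|_2/\sqrt{m'} .$$

(ii) For each block after the initial one, $(\hat\xi,\hat G)$ has a copy with the same law. The copies are mutually independent. Those following any given block are jointly independent of all innovations up to its end. For any fixed $C'$ and large enough $\varsigma$, all entries differ from their copies by at most $n^{-C'}$, with probability $1-O(1/n)$.

*Proof.* Let $U_t$ be one of the scalar processes in (A1), centred. Put $U_{t,l}=\mathsf E(U_t\mid\zeta_t,\dots,\zeta_{t-l})$ and $U_{t,-1}=0$. Jensen's inequality gives $\|U_{t,l}-U_{t,l-1}\|_r\le\|U_l-U_l^*\|_r$. For fixed $l$, these increments are reversed martingale differences in $t$. Burkholder's inequality and summation over $l$ give (i).

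For (ii), replace all innovations up to the end of the preceding block by fresh copies, independently for each block. Each centred entry and its copy lie within $Cn^{-\varsigma/4}$ in $L^r$ of the same variable $U_{t,\lceil n^{1/4}\rceil}$. Markov's inequality and a union bound finish the proof. ∎

### A.2 Convergence Rates of the Approximate Inverse Matrices

The constructions below are those of Bickel and Levina (2008) and Cai, Liu and Luo (2011). Here $\hat G_j$ is the sample Jacobian of equation $j$ on the initial block.

**LEMMA A.2.** Assume (A1), $\max_j|G_j|_*\le C$ and $D\tau\to0$. In either case below, $|M|_*\le C$ and $|F|_*\le CD\tau$ with probability tending to one.

(i) Each $G_j$ has $O(D)$ nonzero entries per row and column, and $|(G_j^\top G_j)^{-1}|_*\le C$. Take $M_j=(\tilde G_j^\top\tilde G_j)^{-1}\tilde G_j^\top$, where $\tilde G_j=\mathcal H_\tau(\hat G_j)$.

(ii) Each $G_j$ is square, $G_j^{-1}$ has $O(D)$ nonzero entries per row and column, and $|G_j^{-1}|_*\le C$. Take $M_j=\mathcal H_\tau(M_j')$, where $M_j'$ minimizes $|\cdot|_\infty$ subject to $|M_j'\hat G_j-I|_{\max}\le\tau/\log n$.

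*Proof.* By Lemma A.1, $|\hat G-G|_{\max}\le n^{-\beta/2}\tau$ with probability tending to one.

In case (i), this gives $|\tilde G_j-G_j|_*\le CD\tau$. A Neumann series then bounds $|M_j|_*$, and $I-M_jG_j=M_j(\tilde G_j-G_j)$.

In case (ii), $G_j^{-1}$ is feasible, so $|M_j'|_\infty\le C$. Hence
$$|M_j'-G_j^{-1}|_{\max}\le|M_j'G_j-I|_{\max}|G_j^{-1}|_1=o(\tau).$$
Thresholding gives $|M_j-G_j^{-1}|_*\le CD\tau$, and the claim follows. ∎

### A.3 Detailed Rate of the Remainder

We use the conditioning and notation in the proof of Theorem 3.2. We first replace blocks $0,\dots,B$ by their independent copies, and justify this replacement at the end.

By (7) and Lemma A.1, $|\mu|_\infty\le2\tau$ and $\operatorname{Var}(a^\top u_k)\le C|a|_2^2/m$. Put $\psi_e=1+\mathrm i\nu\mu_e$, so that $\mathsf E\Pi_{e,k}=\psi_e^k$.

**LEMMA A.3** (The weights). For $Q=\exp(C\omega^2)$ with a suitable $C$, and all $k\le B$:

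(i) $\mathsf E|\Pi_{e,k}|^2\le Q^2$ and $|\psi_e|^k\le2$;

(ii) $\omega\sqrt{\bar n}\,|\mu_e\,\mathsf E\bar\phi_e|\le2$;

(iii) $|\psi_e^k-1|\le2\omega\chi$ for $e\notin T$;

(iv) $\|\sum_ea_e(\Pi_{e,k}-\psi_e^k)\|_2\le C\omega Q|a|_2$ for every nonrandom $a$.

*Proof.* Note that $B\nu^2=\omega^2m$ and $\omega^2m\tau^2\to0$. Part (i) follows from
$$\mathsf E|\Pi_{e,k}|^2=(1+\nu^2\mathsf Eu_{e,1}^2)^k,\qquad |\psi_e|^{2k}\le\exp(\omega^2m\mu_e^2).$$

For (ii), take imaginary parts in $\psi_e^B-1=\mathrm i\nu\mu_e\sum_{k=1}^B\psi_e^{k-1}$. The same identity gives $|\psi_e^k-1|\le2B\nu|\mu_e|$. This proves (iii), because $h_e=0$ outside $T$.

For (iv), use
$$\Pi_{e,k}-\psi_e^k=\mathrm i\nu\sum_{l\le k}\psi_e^{k-l}\Pi_{e,l-1}(u_{e,l}-\mu_e).$$
After summation against $a_e$, the terms are martingale differences in $l$. Each has second moment at most $C\nu^2Q^2|a|_2^2/m$. ∎

Since $\kappa\le C\sqrt K$, we can choose $c_0$ so that $Q\le(1+\kappa)^{1/4}\wedge n^{\beta/2}$. Then
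$$\omega Q\le n^\beta,\qquad \omega Q+\kappa/\omega\le C\kappa/\sqrt{\log(1+\kappa)} .$$

Write $\Psi=F-\mathcal N$, where $\mathcal N=M(\hat G_0-G)$. By block diagonality and Lemma A.1, each coordinate of $\mathcal N^\top v$ in equation $j$ has variance at most $C|v_j|_2^2/n_0$. Summing over coordinates gives
$$\mathsf E|\Psi^\top v|_2^2\le C(\eta^2+\bar K/n_0)\le C\Lambda^2. \tag{A.1}$$

**LEMMA A.4.** Let $Z_n=\sqrt{\bar n}V^\top(I+\Psi)M\bar\xi$. Then $Z_n=O_P(\Lambda)$ and $\hat{\mathcal J}=I+O_P(n^{-7\beta})$. The right side of the first equation in (8) equals $\{Z_n+O_P(\varrho_n)\}/\sqrt{\bar n}$.

*Proof.* The first claim follows from (A.1) and Lemma A.1. For the last, fix a column $v$. The remainder is $R_1+\dots+R_5$, where
$$\begin{aligned}
R_1&=\sqrt{\bar n}\,B^{-1}\textstyle\sum_kv^\top(\Phi_k-I)M\hat\xi_k,\\
R_2&=\sqrt{\bar n}\,B^{-1}\textstyle\sum_kv^\top(\Phi_k+\Psi)M(\hat G_k-G)h,\\
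R_3&=\sqrt{\bar n}\,v^\top(\bar\Phi-\mathsf E\bar\Phi)(I-F)h,\\
R_4&=-\sqrt{\bar n}\,v^\top\mathcal N(I-F)h,\\
R_5&=\sqrt{\bar n}\,v^\top\{\mathsf E\bar\Phi-(\mathsf E\bar\Phi-I)F-F^2\}h .
\end{aligned}$$

*The random terms.* Both $R_1$ and $R_2$ are sums of martingale differences. Lemma A.3 gives $\mathsf E(\phi_{e,k}-1)^2\le C\omega^2Q^2+C\mathbf 1\{e\in T\}$. Also, $\sum_{e\in T}v_e^2\le CS_1/N\le Cn^{-10\beta}$. With (7) and (A.1),
$$\|R_1\|_2\le C(\omega Q+n^{-5\beta}),\qquad \|R_2\|_2\le C(Q+\Lambda)n^{-8\beta}.$$

The vector with entries $v_e(h-Fh)_e$ has $\ell_2$ norm at most $C\tau(n^{-5\beta}+\eta)$. Lemma A.3(iv) therefore gives $\|R_3\|_2\le Cn^{-2\beta}$.

Since $|[Fh]|_2\le|Fh|_2\le\eta\tau\sqrt S$ and $n/n_0\le n^{2\beta}$, Lemma A.1 gives
$$\|R_4\|_2\le C\big(n^{-7\beta}+n^{3\beta}\eta\sqrt{S/n}\big).$$

*The bias.* In the first part of $R_5$, write $h_e=\mu_e+(h_e-\mu_e)$ for $e\in T$. By (4) and Lemma A.3(i) and (ii), this part is at most $C\kappa(1/\omega+\chi)$.

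In the second part, the coordinates in $T$ contribute at most $C\kappa\eta n^{2\beta}$. By Lemma A.3(iii), (4), (7) and $\ell\le\sqrt N$, the other coordinates contribute at most
$$C\omega\chi\,\ell\eta n^{2\beta}\le Cn^{5\beta}\{\eta^2\ell+\eta(1+\kappa)\}.$$

The third part is at most $Cn^{2\beta}\eta^2\ell$, by (4). Hence
$$|R_5|\le C(\kappa/\omega+n^{5\beta}\eta^2\ell+n^{-5\beta}).$$
The five bounds sum to $O(\varrho_n)$.

*The Jacobian.* The $(v,w)$ entry of $\hat{\mathcal J}$ equals
$$\frac1B\sum_kv^\top(\Phi_k+\Psi)M(\hat G_k-G)w+v^\top(\bar\Phi-\mathsf E\bar\Phi)MGw+v^\top(\mathsf E\bar\Phi-I)MGw+v^\top(I+\Psi)MGw .$$
Note that $|MGw|_\infty\le CN^{-1/2}$ and $|MGw|_2\le C$. By the arguments above, the first three terms have $L^2$ norms at most
$$C(Q+\Lambda)|[w]|_2/\sqrt n,\qquad C\omega Q/\sqrt N,\qquad C(S_1/N+\omega\chi).$$
Each is $O(n^{-7\beta})$. The last term is $v^\top w+O_P(\eta+n_0^{-1/2})$.

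If $\Psi$ is replaced by zero, then $R_4$ disappears, $\Lambda$ may be replaced by $1$, and $F^2$ becomes $F$ in $R_5$. This gives the last assertion of Theorem 3.2. ∎

*Return to the original blocks.* For the copies, all entries of $M\hat\xi_k$, $M\hat G_k$ and $\Pi_{\cdot,k}$ are bounded by a fixed power of $n$, with probability tending to one. This power does not depend on $\varsigma$.

Each factor of $\Pi_{e,k}$ has modulus at least one. Changing every $u_{e,l}$ by at most $x$ therefore changes $\Pi_{e,k}$ by at most $|\Pi_{e,k}|\{(1+\nu x)^B-1\}$.

Now apply Lemma A.1(ii) with $C'$ large. The replacement changes the two sums in (8), the leading terms, the $u_k$ and the variances of Section 3.2.2 by $o_P(1/n)$. All conclusions thus hold for the original data.

### A.4 Lower Bounds

**LEMMA A.5.** Let $P$ be a uniform random permutation matrix of order $p'$, and let $|\Gamma|_\infty\le g\le1/(4n)$. Then $\mathsf E\det(I-\Gamma P)^{-n}\le\exp(8ng)$.

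*Proof.* Let $Z$ have independent rows. Row $i$ equals $\operatorname{sign}(\Gamma_{ij})\mathbf 1_j^\top$ with probability $|\Gamma_{ij}|/g$, and is zero with the remaining probability. The determinant is linear in each row, so $\det(I-\Gamma P)=\mathsf E_Z\det(I-gZP)$.

The graph of $ZP$ has out-degree at most one. Hence $\det(I-gZP)=\prod(1\pm g^l)$, with one factor for each cycle, where $l$ is its length. By Jensen's inequality it suffices to bound $\mathsf E\prod(1+c_l)$, where $c_l=(1-g^l)^{-n}-1\le4ng^l$.

Expand this product over families of disjoint cycles. Given $Z$, a specified family covering $k$ points is present with probability at most $(p'-k)!/p'!$. The number of families with $k_l$ cycles of each length $l$ is
$$\frac{p'!}{(p'-k)!\,\prod_ll^{k_l}k_l!}.$$
The expectation is therefore at most $\exp(\sum_lc_l/l)\le\exp(8ng)$. ∎

*Proof of Theorem 3.4(ii).* It suffices to treat each term of $\mathcal R_n$ separately. Suppose two priors fix values of $\rho$ that are $2x$ apart, each gives $\mathcal P$ probability at least $7/8$, and the resulting laws of the data are within total variation $1/4$. By the usual testing argument, every estimator then errs by at least $x$ with probability at least $1/4$ under some law in $\mathcal P$.

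Throughout, take $\gamma=1$ and write $y_t-X_t=\Theta X_t+e_t$, where $I+\Theta=(I-H)^{-1}$ and $\varepsilon_t=(I-H)e_t$. In each construction $|H|_*\to0$ and $|\operatorname{Var}(e_t)-I|_2\to0$. The restrictions on $|H|_*$ and $\Sigma$ therefore hold.

**Step 1: the term $(np)^{-1/2}$.** Take $\Delta=0$ and $e_t\sim N(0,I)$. Compare $\rho=0$ with $\rho=c/\sqrt{np}$. The Kullback–Leibler divergence is $n|\Theta|_F^2/2\le Cc^2$, and Pinsker's inequality applies for small $c$.

**Step 2: the term $1/n$.** Put $p'=\lfloor p/2\rfloor$. Order the nodes so that $A=\operatorname{diag}(A_0,0)$, with blocks of order $p'$. If $p$ is odd, leave one node unlinked. For $\lambda=c/\sqrt n$ and a uniform permutation matrix $P$, set
$$H_P=\begin{pmatrix}\lambda^2A_0&-\lambda A_0P^\top\\ \lambda P(I-\lambda^2A_0)&\lambda^2PA_0P^\top\end{pmatrix}.$$
This network has zero diagonal, $\rho=\lambda^2$ and no mismeasured link. It has at most $2d+1$ latent links per row and column. Direct multiplication shows that $(I-H_P)^{-1}=I+\Theta_P$, where
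$$\Theta_P=\begin{pmatrix}0&-A_1P^\top\\ \lambda P&0\end{pmatrix},\qquad A_1=\lambda A_0(I-\lambda^2A_0)^{-1}.$$

Take $e_t\sim N(0,I-\Theta_P\Theta_P^\top)$. Then $X_t$ and $y_t-X_t$ are standard normal vectors with cross-covariance $\Theta_P$. Let $\mathcal L_P$ be the likelihood ratio of the sample relative to the law with $H=0$ and $\Sigma=I$, under which $\rho=0$.

For symmetric $E_1,E_2$ of small spectral norm, the densities of $N(0,I+E_1)$ and $N(0,I+E_2)$ relative to $N(0,I)$ have inner product $\det(I-E_1E_2)^{-1/2}$. Hence
$$\mathsf E_0\mathcal L_P\mathcal L_{\tilde P}=\det(I-\Theta_P^\top\Theta_{\tilde P})^{-n}=\det(I-\lambda^2P^\top\tilde P)^{-n}\det(I-A_1^\top A_1\tilde P^\top P)^{-n}.$$

Average over independent $P$ and $\tilde P$. Since $|A_1^\top A_1|_\infty\le C\lambda^2$, the Cauchy–Schwarz inequality and Lemma A.5, with $2n$ in place of $n$, bound the average by $\exp(Cc^2)$. The $\chi^2$ divergence of the mixture from the null is thus at most $\exp(Cc^2)-1$. This is small for small $c$, while the values of $\rho$ differ by $c^2/n$.

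**Step 3: the last term.** Let $S_1\ge1$ and $N_A=|A|_F^2$. Take $e_t\sim N(0,I)$, and let $H$ be supported on the recorded links. Then $H^2=0$ and $\Theta=H$.

Equation $j$ is now a Gaussian regression on at most $d$ coordinates of $X_t$, with design matrix $\mathbf X_j$. With probability tending to one, $|\mathbf X_j|_2^2\le2n$ for all $j$. Consider independent observations $Y_e\sim N(\vartheta_e,1)$, one per recorded link, where $\vartheta_e=\sqrt{2n}H_e$. On the event just described, the responses of equation $j$ can be simulated as
$$\mathbf X_jY_j/\sqrt{2n}+N\big(0,\ I-\mathbf X_j\mathbf X_j^\top/(2n)\big),$$
where $Y_j$ collects the observations in row $j$. It therefore suffices to construct the priors in this sequence model.

Put
$$k=\lceil\log(2+S_1^2/N_A)\rceil,\qquad R=\sqrt k/3,\qquad x=\frac{cS_1}{N_A\sqrt k}.$$
Bernstein's inequality states that $|f'(y)|\le k(R^2-y^2)^{-1/2}\max_{[-R,R]}|f|$ for polynomials of degree at most $k$. On these polynomials, the functional $f\mapsto f(x)-f(-x)$ thus has norm at most $9x\sqrt k$.

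By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\mathfrak m^+-\mathfrak m^-$ on $[-R,R]$ of the same norm. It vanishes on constants, so the two parts have the same mass $\bar m\le4.5\,cS_1/N_A$. With $\mathrm D_x$ the point mass at $x$, define
$$\pi^+=\frac{\mathrm D_x+\mathfrak m^-}{1+\bar m},\qquad \pi^-=\frac{\mathrm D_{-x}+\mathfrak m^+}{1+\bar m}.$$

Draw the $\vartheta_e$ independently from $\pi^\pm$, and set $\rho=\pm x/\sqrt{2n}$. By Markov's inequality, at most $S_1$ links are mismeasured with probability at least $1-4.5c$.

Let $d_l$ be the difference between the $l$th moments of $\pi^+$ and $\pi^-$. It vanishes for $l\le k$, and $|d_l|\le Cx\sqrt kR^l$ otherwise. Let $\varphi$ be the standard normal density and put $f^\pm=\pi^\pm*\varphi$. Then $f^++f^-\ge2(1+\bar m)^{-1}\exp(-x^2/2)\varphi\ge\varphi$. Since $R^{2l}/l!\le\exp(-l)$ for $l>k$, the Hermite expansion gives
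$$\int\big(\sqrt{f^+}-\sqrt{f^-}\big)^2\le\int\frac{(f^+-f^-)^2}{\varphi}=\sum_{l>k}\frac{d_l^2}{l!}\le Cx^2k\exp(-k)\le\frac{Cc^2}{N_A}.$$

The squared Hellinger distance is subadditive over the $N_A$ coordinates. The two laws of the data are therefore within total variation $Cc+o(1)$. Their values of $\rho$ differ by $2x/\sqrt{2n}$, which has the order of the last term of $\mathcal R_n$. Taking $c$ small completes the proof. ∎
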